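# Entire Sequence of Optimal Minors of a Valuated Bimatroid at the Cost of Its First Term

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how many function evaluations are needed to compute the entire sequence of optimal minors of a valuated bimatroid, the combinatorial abstraction of the Smith–McMillan form at infinity. For $m$ rows and $n$ columns, the answer for deterministic algorithms is exactly $mn$, whereas the greedy algorithm takes $\Theta(mnr)$ evaluations for rank $r$. Our algorithm inserts rows and columns in any order and holds an optimal minor of every order after each insertion. No deterministic algorithm does better, even for the first term and even if no minor vanishes. For valuated delta-matroids on $n$ elements, which abstract the degrees of Pfaffians, the exact answer is $\binom n2$.

We also show that deterministic algorithms obtain no such saving for general linear objectives. Finally, we solve the intersection problem for two valuated matroids of rank $r$ on $n$ elements, with integer values bounded by $W$, in $O(nr^{3/2}\log(rW))$ evaluations. All these bounds count evaluations, not the arithmetic inside an evaluation.

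**Keywords** Valuated bimatroid · Degree of minor · Valuated delta-matroid · Query complexity · Valuated matroid intersection

## 1 Introduction

The maximum degree $\delta_k$ of a minor of order $k$ is a basic invariant of a rational matrix. The Smith–McMillan form at infinity, used in control theory, is determined by the entire sequence $\delta_1,\dots,\delta_r$ (Verghese–Kailath [17]). It is therefore natural to ask how much more the entire sequence costs than one term.

Murota–Sato [13] showed that the combinatorial relaxation method can share its work among the orders. Their tools are two properties of valuated bimatroids (Murota [9]): the sequence is concave, and optimal minors can be chosen nested. Their algorithm also modifies the matrix, so it needs a matrix to work on.

The question makes sense for every valuated bimatroid, given by an oracle for the values of its minors. In this setting the known method is the greedy algorithm (Murota [9]; see also Dress–Terhalle [3]). It extends an optimal minor by the best pair of a row and a column. This takes $\Theta(mn)$ evaluations for a typical order and $\Theta(mnr)$ in total. Murota [10] treats valuated delta-matroids in the same way. We know of no better bound for the entire sequence. The difficulty is cancellation: all the values inspected for one order may be useless for the next.

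We settle the question in this setting. The main results are as follows.

- The entire sequence, with nested optimal minors, can be computed with exactly $mn$ evaluations and $O(mn)$ further operations. The same run solves the problem for every intermediate set of rows and columns (Theorem 3).
- A deterministic algorithm needs $mn$ evaluations to find $\delta_1$ alone. This holds even for Laurent polynomial matrices all of whose minors are nonzero (Theorem 4).
- For valuated delta-matroids on $n$ elements, both statements hold with $\binom n2$ in place of $mn$.

Thus the entire sequence costs exactly as many evaluations as the largest entry. As a consequence, a valuated matroid of rank $r$ on $n$ elements can be maximized for all values of $|B\cap S|$ at once, for a given set $S$, with $O(nr)$ evaluations (Corollary 1). Gabow–Tarjan [7] studied this problem for ordinary weighted matroids. The saving depends on the form of the objectives: $N$ general linear objectives can force a deterministic algorithm to make $\Omega(Nn^2)$ evaluations, for exponentially large $N$ (Theorem 5).

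We also consider two valuations at once, as in mixed polynomial matrices. The augmenting algorithm for valuated matroid intersection makes $O(nr^2)$ evaluations (Murota [11], Iwamasa–Takazawa [8]). We obtain $O(nr^{3/2}\log(rW))$ for integer values of absolute value at most $W$ (Theorem 6). This part adapts the scaling method of Shigeno–Iwata [16] for weighted matroid intersection. For that special case, Ene–Nguyen [6] recently obtained $\tilde O(nr\log W)$ queries to independence oracles, a model that does not cover general valuations.

Our bounds concern the oracle model. We do not claim a smaller number of field operations than [13] for an explicitly given polynomial matrix.

Section 2 collects definitions. Section 3 presents the insertion algorithm, and Section 4 gives an example. Section 5 proves the upper and lower bounds. Section 6 treats the intersection problem, and Section 7 concludes.

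## 2 Preliminaries

We write $X+u$ for $X\cup\{u\}$, $X-u$ for $X\setminus\{u\}$, and $\triangle$ for the symmetric difference. For a vector $p$ we put $p(X)=\sum_{u\in X}p(u)$. A maximum over the empty set is $-\infty$.

### 2.1 Valuated Delta-Matroids and Bimatroids

**Definition 1 (Dress–Wenzel [5])** A function $w:2^V\to\mathbb R\cup\{-\infty\}$, not identically $-\infty$, is a *valuated delta-matroid* if the following holds.

(EX) For any $X,Y$ with finite values and any $u\in X\triangle Y$, there is $v\in(X\triangle Y)-u$ such that
$$w(X)+w(Y)\le w(X\triangle\{u,v\})+w(Y\triangle\{u,v\}).$$

We use the letter $w$ for functions normalized by $w(\emptyset)=0$. If any set $Z$ of finite value is known, the function $X\mapsto w(X\triangle Z)-w(Z)$ satisfies (EX) and is normalized.

**Definition 2 (Murota [9])** A *valuated bimatroid* with row set $R$ and column set $C$ is a normalized valuated delta-matroid on the disjoint union $R\cup C$ such that $w(X)=-\infty$ unless $|X\cap R|=|X\cap C|$.

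We also write $w(I,J)$ for $w(I\cup J)$. Here (EX) is the same as the axioms (E1) and (E2) in [13], which are its cases for a row $u$ and a column $u$.

For $U\subseteq V$, define
$$\delta_k(U)=\max\{w(X)\mid X\subseteq U,\ |X|=2k\}.$$
The *rank* of $U$ is the largest $r$ with $\delta_r(U)>-\infty$. The *entire sequence* is $\delta_1(V),\dots,\delta_r(V)$, where $r$ is the rank of $V$.

### 2.2 Maximum Degree of Minors

The degree of a nonzero Laurent series in $x^{-1}$ is the largest exponent of $x$ in it, and $\deg 0=-\infty$. This includes rational functions. For a matrix $A(x)$ of such series, $w(I,J)=\deg\det A[I,J]$ is a valuated bimatroid [9]. If $A(x)$ is rational, the differences $\delta_k-\delta_{k-1}$ are the exponents of its Smith–McMillan form at infinity [17].

For a skew-symmetric matrix, $w(X)=\deg\operatorname{Pf}A[X]$ is a valuated delta-matroid [5,10]. Then $2\delta_k$ is the maximum degree of a principal minor of order $2k$. Our algorithm does not assume that $w$ comes from a matrix.

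### 2.3 Valuated Matroids

A function $\omega$ as in Definition 1 is a *valuated matroid* of rank $r$ if all sets of finite value have size $r$. These sets are its *bases*. For a vector $p$, the function $\omega+p:B\mapsto\omega(B)+p(B)$ is again a valuated matroid. For a base $B$, the function $\omega(B\setminus I\cup J)-\omega(B)$, where $I\subseteq B$ and $J\cap B=\emptyset$, is a valuated bimatroid. Every valuated bimatroid arises in this way.

**Proposition 1** *Let the ground set have $n$ elements.*

1. *([4]) Given one base, $\omega$ can be maximized with $r(n-r)+1$ evaluations.*
2. *Suppose that $B$ maximizes $\omega$. If some base differs from $B$ on an element $e$, then a best such base has the form $B\triangle\{e,v\}$.*
3. *([12, Theorem 5.2.25]) A real function $\omega$ on all $r$-subsets is a valuated matroid if and only if the following holds. For each $(r-2)$-set $S$ and distinct $a,b,c,d\notin S$, the maximum of the three sums $\omega(S+a+b)+\omega(S+c+d)$, taken over the pairings of $a,b,c,d$, is attained at least twice.*

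Statement 2 follows by applying (EX) to $B$, a best such base, and $u=e$.

An *evaluation* is one call to an oracle that returns the value of a given set. The other operations that we count are additions, subtractions and comparisons of values, and operations on indices.

## 3 Insertion Algorithm

Let $w$ be a normalized valuated delta-matroid on $V$. The algorithm inserts the elements of $V$ one at a time. For the set $U$ inserted so far, of rank $r$, it maintains an *optimal chain*
$$\emptyset=X_0\subset X_1\subset\dots\subset X_r\subseteq U,\qquad |X_k|=2k,\qquad w(X_k)=\delta_k(U)>-\infty .$$
It has three properties:

- an insertion makes one evaluation for each old element;
- the evaluations of one insertion do not depend on each other;
- the new optimal sets are identified without being evaluated.

**Outline of One Insertion**

**Step 1:** Evaluate one set for each element of $U$.
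**Step 2:** Find the best extension and the best exchange for every $X_k$.
**Step 3:** Compute the new sequence.
**Step 4:** Build the new optimal chain.

Throughout this section, $e\notin U$ is the new element. We write $\delta_k=\delta_k(U)$ and $t_k=\delta_k-\delta_{k-1}$. Applying (EX) to $X_{k-1}$ and $X_{k+1}$ gives $\delta_{k-1}+\delta_{k+1}\le2\delta_k$. Hence we have the known concavity
$$t_1\ge t_2\ge\dots\ge t_r. \tag{1}$$

### 3.1 Evaluations

Partition $U$ into the *layers*
$$L_k=X_k\setminus X_{k-1}\quad(1\le k\le r),\qquad L_{r+1}=U\setminus X_r .$$
For each $k$ and each $u\in L_k$, evaluate $w(X_{k-1}+u+e)$. Put
$$c_k=\max_{u\in L_k}w(X_{k-1}+u+e)-\delta_{k-1}\qquad(1\le k\le r+1). \tag{2}$$
If $L_k\ne\emptyset$, let $y_k$ attain this maximum. For $1\le k\le r$, let $z_k$ be the other element of $L_k$. Put $z_0=e$. No other evaluations are made.

### 3.2 Best Extensions and Best Exchanges

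For $0\le k\le r$ and $u\in U+e$, define
$$s_k(u)=w\bigl((X_k+e)\triangle\{u\}\bigr)-\delta_k .$$
If $u\notin X_k+e$, this is the gain from extending $X_k$ by $u$ and $e$. If $u\in X_k$, it is the gain from exchanging $u$ for $e$. Also $s_k(e)=0$.

The algorithm knows few of these numbers. The next lemma shows that they can change from one order to the next only below a threshold that it does know.

**Lemma 1** *Let $1\le k\le r$ and $u\in U\setminus L_k$. Put $\theta=c_k$ if $u\notin X_k$, and $\theta=c_k-t_k$ if $u\in X_{k-1}$. Then*
$$\max\{s_{k-1}(u),\theta\}=\max\{s_k(u),\theta\}. \tag{3}$$

*Proof* Write $Z=X_{k-1}$ and $L_k=\{y,z\}$. The eight even subsets of $\{u,e,y,z\}$ form four complementary pairs. They give four sums:
$$\begin{aligned}
\sigma_1&=w(Z)+w(Z\triangle\{u,e,y,z\})=\delta_{k-1}+\delta_k+s_k(u),\\
\sigma_2&=w(Z+y+z)+w(Z\triangle\{u,e\})=\delta_{k-1}+\delta_k+s_{k-1}(u),\\
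\sigma_3&=w(Z\triangle\{u,y\})+w(Z+z+e),\\
\sigma_4&=w(Z\triangle\{u,z\})+w(Z+y+e).
\end{aligned}$$
An exchange in (EX) turns one pair into a different pair. So each sum is at most the maximum of the other three.

By (2), the second terms of $\sigma_3$ and $\sigma_4$ are at most $\delta_{k-1}+c_k$. Their first terms are values of subsets of $U$. These are at most $\delta_k$ if $u\notin X_k$, and at most $\delta_{k-1}$ if $u\in Z$. In both cases
$$\sigma_3,\sigma_4\le\delta_{k-1}+\delta_k+\theta .$$
Hence $s_k(u)\le\max\{s_{k-1}(u),\theta\}$ and $s_{k-1}(u)\le\max\{s_k(u),\theta\}$, which is (3). □

We make one scan upward and one scan downward. Start from $(a_0,\lambda_0)=(0,0)$ and $(b_{r+1},\mu_{r+1})=(c_{r+1},r+1)$. For $1\le k\le r$, define
$$(a_k,\lambda_k)=\begin{cases}(c_k-t_k,\ k)&(c_k-t_k\ge a_{k-1}),\\(a_{k-1},\ \lambda_{k-1})&(\text{otherwise}),\end{cases} \tag{4}$$
$$(b_k,\mu_k)=\begin{cases}(c_k,\ k)&(c_k\ge b_{k+1}),\\(b_{k+1},\ \mu_{k+1})&(\text{otherwise}).\end{cases} \tag{5}$$
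The treatment of ties matters: an old index is carried along only while its value is strictly above the threshold of Lemma 1. Define
$$\begin{aligned}
P_k&=X_k+e-z_{\lambda_k}&&(0\le k\le r),\\
Q_k&=X_{k-1}+e+y_{\mu_k}&&(1\le k\le r+1,\ b_k>-\infty).
\end{aligned}$$
Both sets have $2k$ elements.

**Lemma 2** *The following statements hold.*

1. *For $0\le k\le r$, we have $s_k(u)\le a_k$ for all $u\in X_k+e$, and $w(P_k)=\delta_k+a_k$.*
2. *For $1\le k\le r+1$, we have $s_{k-1}(u)\le b_k$ for all $u\in U\setminus X_{k-1}$. If $b_k$ is finite, then $w(Q_k)=\delta_{k-1}+b_k$.*

*Proof* 1. We use induction on $k$. The case $k=0$ is $s_0(e)=0$. Let $k\ge1$. By (2), the maximum of $s_k$ on $L_k$ is $c_k-t_k$, and it is attained at $z_k$.

For $u\in X_{k-1}$, equation (3) holds with $\theta=c_k-t_k$. It holds trivially for $u=e$. Thus, for $u\in X_{k-1}+e$,
$$s_k(u)\le\max\{a_{k-1},c_k-t_k\}=a_k .$$
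If $\lambda_k=k$, then $s_k(z_k)=a_k$. Otherwise $u=z_{\lambda_{k-1}}$ satisfies $s_{k-1}(u)=a_{k-1}>\theta$, and (3) gives $s_k(u)=a_{k-1}=a_k$.

2. We use downward induction. The case $k=r+1$ is (2). Let $k\le r$. The maximum of $s_{k-1}$ on $L_k$ is $c_k$, and it is attained at $y_k$. For $u\in U\setminus X_k$, equation (3) with $\theta=c_k$ gives
$$s_{k-1}(u)\le\max\{b_{k+1},c_k\}=b_k .$$
If $\mu_k=k$, then $s_{k-1}(y_k)=b_k$. Otherwise $u=y_{\mu_{k+1}}$ satisfies $s_k(u)=b_{k+1}>\theta$, and (3) gives $s_{k-1}(u)=b_{k+1}=b_k$. □

### 3.3 The New Sequence

**Theorem 1** *We have*
$$\delta_k(U+e)=\begin{cases}\max\{\delta_k+a_k,\ \delta_{k-1}+b_k\}&(1\le k\le r),\\ \delta_r+b_{r+1}&(k=r+1),\\ -\infty&(k>r+1).\end{cases} \tag{6}$$

*Proof* By Lemma 2, each finite value on the right is attained by $P_k$ or $Q_k$.

Conversely, let $Y\subseteq U+e$ have size $2k$ and finite value. If $e\notin Y$, then $k\le r$ and $w(Y)\le\delta_k\le\delta_k+a_k$. Suppose that $e\in Y$, and put $h=\min\{k,r\}$. Apply (EX) to $X_h$, $Y$ and $e$. We obtain $v\in(X_h\triangle Y)-e$ with
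$$w(Y)\le s_h(v)+w(Y'),\qquad Y'=Y\triangle\{e,v\}\subseteq U .$$
In particular $w(Y')$ is finite.

If $v\in X_h\setminus Y$, then $|Y'|=2k$. Hence $k\le r$, and Lemma 2 gives $w(Y)\le a_k+\delta_k$.

If $v\in Y\setminus X_h$, then $|Y'|=2k-2$. Hence $k\le r+1$, and Lemma 2 gives $w(Y)\le b_{h+1}+\delta_{k-1}$. Since $h+1\ge k$, we have $b_{h+1}\le b_k$. □

Formula (6) is elementary for a diagonal matrix with entries of degrees $t_k$, bordered by a row with entries of degrees $c_k$. Theorem 1 says that every valuated delta-matroid behaves like this matrix, although no diagonalization is available.

### 3.4 The New Chain

Put $X'_0=P_0=\emptyset$. For $1\le k\le r$, put
$$X'_k=\begin{cases}Q_k&(b_k-t_k>a_k),\\P_k&(\text{otherwise}).\end{cases} \tag{7}$$
If $b_{r+1}$ is finite, put also $X'_{r+1}=Q_{r+1}$.

**Theorem 2** *The sets $X'_k$ form an optimal chain for $U+e$.*

*Proof* They are optimal by Lemma 2 and Theorem 1. It remains to prove $X'_k\subset X'_{k+1}$ whenever both are defined.

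Suppose that the rule selects $P_k$; this includes $k=0$. If it next selects $Q_{k+1}$, then $P_k\subset X_k+e\subset Q_{k+1}$. If it next selects $P_{k+1}$, there are two cases. When $\lambda_{k+1}=\lambda_k$, the inclusion is immediate. When $\lambda_{k+1}=k+1$, we have $P_{k+1}=X_k+e+y_{k+1}\supset P_k$.

Now suppose that the rule selects $Q_k$, where $k\le r$. Then $b_k>a_k+t_k\ge c_k$. By (5), $b_k=b_{k+1}$ and $\mu_k=\mu_{k+1}$, so $Q_k\subset Q_{k+1}$.

We show that $X'_{k+1}=Q_{k+1}$. This is clear unless $k<r$ and the rule selects $P_{k+1}$. In that case, (7) and (1) give
$$a_{k+1}\ge b_{k+1}-t_{k+1}\ge b_k-t_k>a_k .$$
By (4), $\lambda_{k+1}=k+1$ and $a_{k+1}=c_{k+1}-t_{k+1}$. The first inequality now reads $c_{k+1}\ge b_{k+1}$, so $\mu_{k+1}=k+1$. Therefore $P_{k+1}=X_k+e+y_{k+1}=Q_{k+1}$. □

The elements $z_{\lambda_k}$ and $y_{\mu_k}$ are displaced along the chain in a way that resembles Schensted insertion [14].

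### 3.5 Algorithm Description

*Step 0: Initialization*
Set $U=\emptyset$, $r=0$, $X_0=\emptyset$ and $\delta_0=0$.

*Step 1: Evaluations*
If $U=V$, halt. Otherwise take any $e\in V\setminus U$ and compute $c_k$, $y_k$, $z_k$ by (2). For a valuated bimatroid, skip each $u$ on the same side as $e$, because its value is known to be $-\infty$.

*Step 2: Two Scans*
Compute $(a_k,\lambda_k)$ by (4) and $(b_k,\mu_k)$ by (5).

*Step 3: Output*
Output the sequence of $U+e$ by (6).

*Step 4: Update*
Replace the chain by the sets $X'_k$. Increase $r$ by one if $b_{r+1}$ is finite. Add $e$ to $U$ and return to Step 1.

## 4 Example

*Example 1* Consider
$$A(x)=\begin{pmatrix}x^4&x^4&x^4\\x^4&x^4+x&x^4\\x^5&x^5&x^5+x^3\end{pmatrix}$$
with rows $i_1,i_2,i_3$ and columns $j_1,j_2,j_3$. Suppose that everything except $e=i_3$ has been inserted. An optimal chain is
$$X_1=\{i_1,j_1\},\qquad X_2=\{i_1,i_2,j_1,j_2\},$$
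with $(\delta_1,\delta_2)=(4,5)$ and $(t_1,t_2)=(4,1)$.

*Step 1* The three evaluations return
$$w(\{i_3\},\{j_1\})=5,\qquad w(\{i_1,i_3\},\{j_1,j_2\})=-\infty,\qquad \deg\det A=8 .$$
Thus $(c_1,c_2,c_3)=(5,-\infty,3)$.

*Step 2* The scans give $(a_1,a_2)=(1,1)$, $(\lambda_1,\lambda_2)=(1,1)$, $(b_1,b_2,b_3)=(5,3,3)$ and $(\mu_1,\mu_2,\mu_3)=(1,3,3)$.

*Step 3* The new sequence is $(5,\ \max\{6,7\},\ 8)=(5,7,8)$. The estimates from maximum weight matchings are $(5,9,13)$, so cancellation occurs at orders two and three.

*Step 4* The new chain consists of $P_1=\{i_3,j_1\}$, $Q_2=\{i_1,i_3,j_1,j_3\}$ and the whole matrix. The minor $Q_2$ equals $x^7$. The algorithm found it without evaluating it.

## 5 Complexity Analysis

### 5.1 Upper Bound

**Theorem 3** *For a valuated bimatroid with $m$ rows and $n$ columns, the algorithm makes exactly $mn$ evaluations and $O(mn)$ other operations. For a normalized valuated delta-matroid on $n$ elements, it makes exactly $\binom n2$ evaluations and $O(n^2)$ other operations. The insertion order is arbitrary. After each insertion, the algorithm has the entire sequence and an optimal chain for the inserted set.*

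*Proof* Correctness follows by induction from Theorems 1 and 2.

Each unordered pair $\{u,e\}$ causes one evaluation, when its later element is inserted. For a bimatroid, only the pairs of a row and a column do so.

We store the chain as its list of pairs $L_1,\dots,L_r$. Steps 2 and 3 take $O(r+1)$ operations. Each $X'_k$ differs from $X_k$ or $X_{k-1}$ in at most two elements, so Step 4 finds each new pair in constant time. Finally, $r$ is at most the number of evaluations in the current insertion. □

If the columns are inserted first, the algorithm runs in $m$ rounds of $n$ evaluations. It then returns the entire sequence of every leading block of rows.

**Corollary 1** *Let $\omega$ be a valuated matroid of rank $r$ on an $n$-set $E$, with one base given, and let $S\subseteq E$. The values $\max\{\omega(B)\mid |B\cap S|=k\}$ for all $k$, with bases attaining the finite ones, can be found with at most $2r(n-r)+1$ evaluations.*

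*Proof* Apply Proposition 1(1) to $\omega(B)-M|B\cap S|$, with $M$ symbolically large. This gives a base $B^*$ that minimizes $|B^*\cap S|$ and, subject to this, maximizes $\omega$.

For a feasible $k$, choose an optimal base $B$ closest to $B^*$. Suppose that some $u$ lies in $(B^*\setminus B)\cap S$ or in $(B\setminus B^*)\setminus S$. Apply (EX) to obtain $v$. Since $B^*\triangle\{u,v\}$ is a base, the minimality of $|B^*\cap S|$ forces $u$ and $v$ to be both in $S$ or both outside $S$. The exchange therefore preserves both counts, and $B\triangle\{u,v\}$ is optimal and closer to $B^*$. This is a contradiction.

Hence $B=B^*\setminus I\cup J$ with $I\subseteq B^*\setminus S$ and $J\subseteq S\setminus B^*$. Apply Theorem 3 to the valuated bimatroid with these two sets as rows and columns. □

### 5.2 Lower Bound

The zero matrix already gives a lower bound. Only one evaluation distinguishes it from a matrix whose single nonzero entry is in a given position. So even a randomized algorithm with error probability $1/3$ needs $\Omega(mn)$ evaluations.

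That argument relies on vanishing minors. When no minor vanishes, one might hope that a large minor tests many entries at once. We show that this does not help a deterministic algorithm. The proof uses transcendence degree, as in classical bounds of algebraic complexity [2].

**Lemma 3** *Let $\xi_1,\dots,\xi_N$ be indeterminates, and let $f_1,\dots,f_q\in\mathbb Q(\xi)$ be nonzero, where $q<N$. There is a field embedding $\varphi:\mathbb Q(\xi)\to\mathbb C((x^{-1}))$ such that $\deg\varphi(f_h)=0$ for all $h$, and $\deg\varphi(\xi_i)>0$ for some $i$.*

*Proof* Choose, among the indeterminates, a transcendence basis of $\mathbb Q(\xi)$ over $\mathbb Q(f_1,\dots,f_q)$. It is nonempty because $q<N$. Let $\xi_i$ be a member, and let $K$ be generated by the $f_h$ and the other members. Then $\xi_i$ is transcendental over $K$, and $\mathbb Q(\xi)$ is a finite extension of $K(\xi_i)$.

The negative of the degree in $\xi_i$ is a discrete valuation of $K(\xi_i)$ that is trivial on $K$. It extends to a discrete valuation of $\mathbb Q(\xi)$ whose residue field $\kappa$ is finite over $K$. Since $\kappa$ has characteristic zero, the completion is isomorphic to $\kappa((x^{-1}))$ as a valued field [15, Chapter II]. Finally, $\kappa$ is finitely generated over $\mathbb Q$, so it embeds in $\mathbb C$. □

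**Theorem 4** *Suppose that a deterministic algorithm computes $\delta_1$ from evaluations of $\deg\det A[I,J]$, for every $m\times n$ Laurent polynomial matrix $A$ over $\mathbb C$ with all minors nonzero. Then it makes at least $mn$ evaluations on some input. For skew-symmetric matrices of order $n$ with all principal Pfaffians of even order nonzero, and evaluations of their degrees, the bound is $\binom n2$.*

*Proof* Let $Z$ be the matrix with $N=mn$ indeterminate entries. Run the algorithm on a constant matrix with all minors nonzero. Every minor has degree zero, so the output is $0$.

Suppose that fewer than $N$ minors were evaluated. Apply Lemma 3 to the corresponding minors of $Z$. All minors of $\varphi(Z)$ are nonzero, the evaluated ones have degree zero, and some entry has positive degree. Delete from the entries all terms of sufficiently low degree. This gives a Laurent polynomial matrix with the same degrees of minors. On this matrix the algorithm again outputs $0$, which is wrong.

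The skew-symmetric case is the same, with $N=\binom n2$ and Pfaffians in place of minors. □

Theorems 3 and 4 determine the deterministic complexity exactly, both for the first term and for the entire sequence.

### 5.3 General Linear Objectives

By Corollary 1, all the objectives $\omega(B)+\tau|B\cap S|$, $\tau\in\mathbb R$, can be maximized together for about the price of one. The next theorem shows that general objectives must be paid for separately. Placing independent pieces near well-separated sets is an idea also used by Balcan–Harvey [1].

**Theorem 5** *Let $n$ be sufficiently large, $|E|=2n$, $\rho=\lfloor n/10\rfloor$ and $1\le N\le2^{n/4}$. There are $p_1,\dots,p_N\in\mathbb Z^E$ with the following property. Any deterministic algorithm that computes all $N$ values $\max(\omega+p_s)$, for every valuated matroid $\omega$ whose bases are all the $n$-subsets, makes at least $N(\rho^2-1)$ evaluations on some input.*

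*Proof* For $n$-sets put $d(B,A)=|B\setminus A|$. A ball of radius $n/4$ contains at most $(\sum_{k\le n/4}\binom nk)^2\le2^{1.63n}$ of the $\binom{2n}{n}$ sets. So we can greedily choose $A_1,\dots,A_N$ at pairwise distances greater than $2\rho+2$. Let $p_s(B)=-d(B,A_s)$.

For each $s$, let $\eta_s$ be a valuated matroid that is finite on $\{B\mid d(B,A_s)\le\rho\}$, at most $1$ there, and zero where $d(B,A_s)=\rho$. Define
$$\omega(B)=\begin{cases}\eta_s(B)+d(B,A_s)-\rho&(d(B,A_s)<\rho\text{ for some }s),\\0&(\text{otherwise}).\end{cases}$$
We check Proposition 1(3) on the six sets that occur there.

- If none is at distance less than $\rho$ from any $A_s$, all three sums are zero.
- If all are within distance $\rho$ of one $A_s$, then $\omega$ agrees on them with $\eta_s$ plus an affine function.
- Otherwise one set is at distance $\rho-1$ from some $A_s$, its partner is at distance $\rho+1$, and the other four are at distance $\rho$. One sum is at most zero, and the other two are zero.

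Thus $\omega$ is a valuated matroid.

Run the algorithm with every $\eta_s$ identically zero. Then $\max(\omega+p_s)=-\rho$ for all $s$. Suppose that it makes fewer than $N(\rho^2-1)$ evaluations. Then for some $s$, at most $\rho^2-2$ evaluated sets satisfy $d(B,A_s)<\rho$.

Let $Z=\Lambda G\Gamma$, with rows $A_s$ and columns $E\setminus A_s$. Here $G$ is a $\rho\times\rho$ matrix of indeterminates, and $\Lambda$ and $\Gamma$ are $n\times\rho$ and $\rho\times n$ matrices over $\mathbb Q$ with all maximal minors nonzero. All minors of $Z$ of order at most $\rho$ are nonzero. Those of order $\rho$ are constant multiples of $\det G$.

Apply Lemma 3 to $\det G$ and to the minors $\det Z[I,J]$ for which $|I|<\rho$ and $A_s\setminus I\cup J$ was evaluated. Some entry of $\varphi(G)$ has positive degree. So does some entry of $\varphi(Z)$, since the entries of $G$ are $\mathbb Q$-linear combinations of those of $Z$. Replace $\eta_s$ by
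$$\eta_s(A_s\setminus I\cup J)=\gamma\deg\det\varphi(Z)[I,J],$$
where $\gamma>0$ is so small that $\eta_s\le1$. All evaluated values are unchanged, but now $\max(\omega+p_s)>-\rho$. This is a contradiction. □

## 6 Intersection of Two Valuations

The valuated matroid intersection problem asks for a common base maximizing $\omega_1+\omega_2$. It includes the computation of
$$\max_{I,J}\{w_1(I,J)+w_2(R\setminus I,C\setminus J)\}$$
for two square valuated bimatroids. This expression gives the degree of the determinant of a mixed polynomial matrix [12]. We use the augmenting algorithm in the following form.

**Proposition 2 ([11]; see also [8])** *Let $\omega_1,\omega_2$ have rank $r$ on $n$ elements, and let $B_i$ maximize $\omega_i$. With $O(nr(1+|B_1\setminus B_2|))$ evaluations, one can either find that no common base exists, or find a vector $q$ and a common base that maximizes both $\omega_1+q$ and $\omega_2-q$.*

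As in Shigeno–Iwata [16], each scaling phase first reduces $|B_1\setminus B_2|$ by an auction. For a valuation, removing an element from a base requires a scan of all $n$ elements. We control this cost by reusing one scan for many bids.

**Theorem 6** *Let $\omega_1,\omega_2$ be valuated matroids of rank $r\ge1$ on $n$ elements. Suppose that their finite values are integers in $[-W,W]$, where $W\ge2$, and that one base of each is given. A deterministic polynomial-time algorithm finds an optimal common base, or reports that there is no common base, with $O(nr^{3/2}\log(rW))$ evaluations.*

*Proof* **Scaling.** A phase receives $\varepsilon>0$ and a vector $p$ with the following property.

(P) If a common base exists, then some common base $B^\circ$ is within $4r\varepsilon$ of the maximum for each of $\omega_1+p$ and $\omega_2-p$.

Unless it finds that there is no common base, the phase returns vectors $p_1,p_2$ with $0\le p_1+p_2\le2\varepsilon$ and a common base $B$ maximizing both $\omega_i+p_i$. Then (P) holds for $p_1$ and $\varepsilon/2$. Moreover, $B$ is within $2r\varepsilon$ of the optimum.

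We start with $p=0$ and $\varepsilon=W$, and stop after a phase with $2r\varepsilon<1$. By integrality, $B$ is then optimal. It remains to carry out one phase with $O(nr^{3/2})$ evaluations.

**Auction.** Let $D=\lceil\sqrt r\rceil$. Maintain integer labels $\ell_1,\ell_2$, initially zero, and put
$$p_1=p-\varepsilon\ell_1,\qquad p_2=-p+\varepsilon\ell_2 .$$
Maintain also a maximizer $B_i$ of $\omega_i+p_i$, initially found by Proposition 1(1). Call $e$ *active* if $e\in B_1\setminus B_2$ and $\ell_1(e)<D$. A *bid* on an active element $e$ is one of two operations.

- If $\ell_2(e)=\ell_1(e)$, increase $\ell_2(e)$ by one and update $B_2$. By Proposition 1(2), this takes $O(r)$ evaluations. If $e$ enters $B_2$, increase $\ell_2(e)$ once more, and call the bid a *success*.
- Otherwise, increase $\ell_1(e)$ by one and update $B_1$. By Proposition 1(2), the new maximizer can be chosen to contain $B_1-e$.

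These rules keep $\ell_1\le\ell_2\le\ell_1+2$ and $\ell_1\le D$. An element enters $B_2$ only while it is in $B_1$, and it leaves $B_1$ only while it is outside $B_2$. Hence $B_2\setminus B_1$ never gains an element, and its members have never been active.

Bids are grouped into *runs*. A run chooses an active $e$, puts $H=B_1-e$, and evaluates $\omega_1(H+v)$ for all $v\notin H$. It then bids on the unique element of $B_1\setminus H$ for as long as that element is active. Bids of the second kind need no further evaluations. Runs are repeated until no element is active.

**Cost of the auction.** There are $O(nD)$ bids of the first kind, costing $O(nrD)$ evaluations. A run ends in one of three ways.

1. A success occurs. Its second increment raises $\max(\omega_2+p_2)$ by $\varepsilon$. This maximum never decreases and rises by at most $r(D+2)\varepsilon$ in total. So there are at most $r(D+2)$ successes.
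2. An element of $B_2\setminus B_1$ enters $B_1$. This happens at most $r$ times.
3. The element of $B_1\setminus H$ has $\ell_1=D$. It then stays in $B_1$ for the rest of the auction, so this happens at most $r$ times.

Thus there are $O(rD)$ runs, and their scans cost $O(nrD)$ evaluations.

**Completion.** Suppose that a common base exists. Comparing each $B_i$ with $B^\circ$ and using (P), we get
$$\ell_1(B_1)\le\ell_1(B^\circ)+4r,\qquad \ell_2(B^\circ)\le\ell_2(B_2)+4r .$$
Since $\ell_1\le\ell_2\le\ell_1+2$, it follows that $\ell_1(B_1)-\ell_1(B_2)\le10r$. At the end of the auction, $\ell_1=D$ on $B_1\setminus B_2$ and $\ell_1=0$ on $B_2\setminus B_1$. Hence
$$|B_1\setminus B_2|\le10r/D .$$
If this inequality fails, report that there is no common base. Otherwise apply Proposition 2 to $\omega_1+p_1$ and $\omega_2+p_2$, at a cost of $O(nr^2/D)$ evaluations. Replacing $(p_1,p_2)$ by $(p_1+q,p_2-q)$ preserves their sum and completes the phase. □

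## 7 Conclusion

The entire sequence of an $m\times n$ valuated bimatroid has deterministic query complexity exactly $mn$, the same as its first term. The exchange axiom alone is enough to achieve this, and it does so online. The corresponding number for valuated delta-matroids is $\binom n2$.

For two valuations our result is less complete. Theorem 6 computes one optimum, and it improves on $O(nr^2)$ only for integer values with $\log(rW)=o(\sqrt r)$. We have not determined whether $\tilde O(nr)$ evaluations suffice for valuated matroid intersection.
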